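\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Po}{Po}

\title[A lower bound at a single Rips scale]{Von Mises and Watson Samples on the Circle: A Lower Bound at a Single Rips Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Draw $n$ independent points on the circle of length one, either from a positive $C^2$ density $f(x)$ or from $f(2x)$. The main example is a unimodal von Mises density and the corresponding bimodal Watson density. We prove that no test based on the homotopy type of the Rips complex at one nonrandom scale $r_n$ is consistent, however that scale is chosen. The two laws of the homotopy type merge in total variation if $n^{2/3}(\frac12-r_n)$ tends to zero or to infinity, and in the main example this restriction cannot be dropped. It follows that the Morse barcode of a density cannot be estimated consistently from such a homotopy type. Persistence does separate von Mises from Watson samples: their normalized persistent Betti numbers have the same limits in degrees below four, and different limits in degree four.
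\end{abstract}

\maketitle

\section{Introduction}

Persistent homology can be attached to a sample in two ways. One can estimate the underlying density and filter by its sublevel sets, or one can build a complex directly on the sample points. Bubenik and Kim \cite{BK} study both. They calculate the Morse barcodes of several directional densities and estimate them by maximum likelihood, with rate $n^{-1/2}$ in the von Mises--Fisher family. They also use spacings to describe the Rips barcodes, in degrees $0$ and $1$, of a uniform sample on the circle.

We ask how far the second approach can be pushed toward the goal of the first. Let $S^1=\R/\Z$ and $\kappa>0$, and consider two of the densities treated in \cite{BK}:
\begin{equation}\label{eq:pair}
f(x)=\frac{e^{\kappa\cos 2\pi x}}{I_0(\kappa)},\qquad
g(x)=f(2x)=\frac{e^{2\kappa\cos^2 2\pi x}}{e^{\kappa}I_0(\kappa)} .
\end{equation}
Here $I_0$ is the modified Bessel function. The von Mises density $f$ has one interval in its Morse Betti--$0$ barcode, and the Watson density $g$ has two.

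At scales of order $1/n$ one does not expect to see the difference, because $f$ and $g$ have the same distribution of values. This obstruction was studied for limiting Betti numbers by Vishwanath, Fukumizu, Kuriki and Sriperumbudur \cite{VFKS}, and for Euler characteristic curves by Fleckenstein and Hellmer \cite{FH}. Larger scales look more promising. Adamaszek and Adams \cite{AA} showed that Rips complexes on the circle have homology in arbitrarily high degrees, and this homology depends jointly on distant parts of the circle. We show that large scales do not help, even if all degrees and the full law of the fluctuations are used.

\begin{thm}\label{thm:main}
Let $f$ be a positive $C^2$ density on $S^1$, let $a\ge1$ be an integer, and let $g(x)=f(2^ax)$. For $0<r<\frac12$, let $d_n(r)$ be the total variation distance between the laws of the homotopy type of the Rips complex at scale $r$, for $n$ independent points from $f$ and from $g$.
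\begin{enumerate}
\item[(a)] If $n^{2/3}(\frac12-r_n)$ tends to $0$ or to $\infty$, then $d_n(r_n)\to0$.
\item[(b)] $\limsup_{n}\sup_r d_n(r)<1$.
\item[(c)] If $f(x+\frac12)\not\equiv f(x)$, then $\limsup_{n}\sup_r d_n(r)>0$.
\end{enumerate}
\end{thm}

For $r\geq\frac12$ the complex is a simplex. So by (b) no sequence of scales gives a consistent test, and by (c) the exceptional window in (a) is really there. For the pair \eqref{eq:pair}, every estimator of the Morse barcode that uses only such a homotopy type has maximum risk bounded away from zero (Corollary~\ref{cor:risk}).

The maps between two scales carry more information. Put $q=2l+1$. For $0<t\le t'$, let $\beta_{2l}(t,t')$ be the number of intervals in the Rips Betti--$2l$ barcode that contain both $l/q+t/n$ and $l/q+t'/n$. Odd Betti numbers are at most one, so they vanish after division by $n$.

\begin{thm}\label{thm:pers}
Let $f$ and $g$ be as in Theorem~\ref{thm:main}. For $n$ independent points from $f$, the ratio $\beta_{2l}(t,t')/n$ converges in probability to a constant $B^f_{2l}(t,t')$, and likewise for $g$.
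\begin{enumerate}
\item[(a)] $B^f_{2l}(t,t)=B^g_{2l}(t,t)>0$ for all $l\geq0$ and $t>0$.
\item[(b)] If $f$ is even and $2^a\equiv\pm1 \pmod{2l+1}$, then $B^f_{2l}=B^g_{2l}$.
\item[(c)] For the pair \eqref{eq:pair} we have $B_0^f=B_0^g$ and $B_2^f=B_2^g$, but $B_4^f(t,t')>B_4^g(t,t')$ for some $t<t'$.
\end{enumerate}
\end{thm}

Thus one persistent Betti number in degree four gives a consistent test of von Mises against Watson. Theorem~\ref{thm:main} concerns one nonrandom scale and Theorem~\ref{thm:pers} concerns first order limits. We do not claim that entire barcodes in low degrees are close in total variation.

The earlier work on random samples at large scales that is closest to ours treats the uniform density. Adamaszek, Adams and Motta \cite{AAM} introduced the dynamical system used below and counted its periodic points. Lim \cite{Lim} found the expected Euler characteristic of the \v{C}ech complex. Park \cite{Park} obtained exact formulas for the law of the Rips homotopy type from binomial moments of an orbit count, and a Poisson limit in the first window above each fixed $l/(2l+1)$. We also count orbits, but we need nonuniform densities and degrees that grow with $n$. For Poisson samples we prove Poisson and normal approximations in total variation that cover all degrees $o(n^{2/3})$. We also show that the complex is contractible with high probability once $\frac12-r=o(n^{-2/3})$.

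The reason for the coincidence is that the mean and variance of the orbit count are governed by sums of $q$ independent exponential variables with rates $nf(x+j/q)$. Such a sum forgets the order of its terms, and doubling permutes the residues modulo the odd number $q$. This resembles Weber's interchangeability of queues in series \cite{We}.

Section~\ref{sec:back} fixes notation and states the results we quote. Section~\ref{sec:orbits} reduces the law of the orbit count to two moments, which are calculated in Section~\ref{sec:moments}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:types} and Theorem~\ref{thm:pers} in Section~\ref{sec:bars}. Section~\ref{sec:est} gives the consequences for estimation.

\section{Background and notation}\label{sec:back}

Densities are positive and $C^2$, and are regarded as periodic functions on $\R$. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the density. We write
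\[
\eta=1/f,\qquad \bar\eta=\int_0^1\eta,\qquad v=\int_0^1\eta^2 .
\]
The numbers $\bar\eta$ and $v$ are the same for $f$ and $g$. Given $0<r<\frac12$ and an integer $l\ge0$, we put
\[
\delta=\tfrac12-r,\qquad q=2l+1,\qquad s=qr-l=\tfrac12-q\delta,\qquad M=nq^{-3/2}.
\]

\subsection{Statistics}

A \emph{Poisson sample} is a Poisson process on $S^1$ with intensity $\lambda=nf$, where $n$ may be any positive real number. Expected sums over tuples of its points are calculated by the multivariate Mecke formula \cite[Chapter 4]{LP}. An event holds \emph{with high probability} if its probability tends to one. Let $\mathcal N(\mu,\sigma^2)$ be the law of a normal variable with these parameters, rounded to the nearest integer. We use three standard facts.

\begin{enumerate}
\item[(S1)] Let $W\geq0$ be integer valued, and let $W^*$ be defined on the same space with the size biased law $P(W^*=j)=jP(W=j)/EW$. Then $\TV(W,\Po(EW))\le\min(1,EW)\,E|W+1-W^*|$; see \cite{Ross}.
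\item[(S2)] A sum of independent Bernoulli variables with total mean $\mu$ and variance $\sigma^2$ is within $C/\sigma$ of $\mathcal N(\mu,\sigma^2)$ in total variation \cite[Chapter 7]{CGS}.
\item[(S3)] A log-concave density with mean $\mu$ and variance $\sigma^2$ is at most $C\sigma^{-1}e^{-c|x-\mu|/\sigma}$ at $x$; see \cite{KS}.
\end{enumerate}

A sum of independent exponential variables has a log-concave density. If the means are within a bounded factor of each other and the number of terms tends to infinity, the standardized densities converge uniformly to the standard normal density $\varphi$. This \emph{local limit theorem} follows by Fourier inversion, since the characteristic functions are dominated by $(1+ct^2)^{-1}$.

\subsection{Topology}

Homology has coefficients in a field. The simplices of the Rips complex $\VR(X;r)$ are the subsets of $X$ of diameter at most $r$ in the arc length metric. We identify a finite set $X\subset S^1$ with its preimage in $\R$, and define
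\[
F(x)=F_r(x)=\max\{y\in X \mid y\le x+r\},\qquad x\in\R .
\]
This map is nondecreasing and commutes with integer translations. So it has a rotation number $\rho=\lim_j F^j(x)/j\in[0,r]$. Put $H_r=F_r^q-l$. If $H_r(x)\ge x$ for some $x$ then $\rho\ge l/q$, and if $H_r(x)\le x$ for some $x$ then $\rho\le l/q$.

Let $N_l$ be the number of fixed points of $H_r$ in $[0,1)$, divided by $q$. It is the number of periodic orbits on $S^1$ if $\rho=l/q$, and it is zero otherwise. For empty $X$ we put $F=\rho=-\infty$ and $N_l=0$.

\begin{prop}[{\cite{AA}, \cite[Propositions 4.2 and 4.4]{AAR}}]\label{prop:AA}
Let $X$ be finite and nonempty.
\begin{enumerate}
\item[(i)] If $\frac{l}{2l+1}<\rho<\frac{l+1}{2l+3}$, then $\VR(X;r)\simeq S^{2l+1}$. If $\rho=\frac{l}{2l+1}$, then $\VR(X;r)$ is homotopy equivalent to a wedge of $N_l-1$ spheres $S^{2l}$.
\item[(ii)] Let $r\le r'<\frac12$ both have rotation number $l/q$. For a fixed point $x$ of $H_r$, let $x^*$ be the limit of the nondecreasing sequence $H_{r'}^i(x)$. The map $x\mapsto x^*$ takes periodic orbits onto periodic orbits. The rank of $\tilde H_{2l}(\VR(X;r))\to\tilde H_{2l}(\VR(X;r'))$ is the number of orbits in its image, minus one.
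\end{enumerate}
\end{prop}

\section{Periodic orbits of Poisson samples}\label{sec:orbits}

In this section $X$ is a Poisson sample, $s>0$, and $N=N_l$. If $s\le0$, then $N_l=0$ almost surely.

\subsection{Cycles and their gaps}

\begin{defn}
A \emph{cycle} is a real sequence $\gamma=(y_j)_{j\in\Z}$ such that $y_{j+q}=y_j+l$ and $u_j:=y_{j-1}+r-y_j\ge0$ for all $j$. Its \emph{gaps} are the intervals $J_j=[y_j,y_{j-1}+r]$, and its \emph{arcs} are the images of $J_1,\dots,J_q$ in $S^1$. It is \emph{present} if $X\cap J_j=\{y_j\}$ for all $j$, that is, if $F(y_{j-1})=y_j$ for all $j$.
\end{defn}

The arcs have total length $u_1+\dots+u_q=s$. Write $\gamma\prec\gamma'$ if $J_j(\gamma)$ lies strictly to the left of $J_j(\gamma')$ for every $j$. Define $T$ by $(T\gamma)_j=y_{j-2}+1$, and call the cycles $T^m\gamma$, $m\in\Z$, the \emph{translates} of $\gamma$. Since $y_j\le y_{j-1}+r\le y_{j-2}+2r$, we have
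\begin{equation}\label{eq:T}
\gamma\prec T\gamma,\qquad (T\gamma)_0\ge y_0+2\delta,\qquad T^q\gamma=\gamma+1 .
\end{equation}
Two cycles are \emph{apart} if no arc of one meets an arc of the other.

\begin{lemma}\label{lem:geom}
The $q$ arcs of a cycle are disjoint. Two present cycles are translates or are apart. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma$ and $\gamma'$ are apart;
\item[(ii)] $\gamma$ is comparable under $\prec$ with every translate of $\gamma'$;
\item[(iii)] exactly one translate $\gamma''$ of $\gamma'$ satisfies $\gamma\prec\gamma''\prec T\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $(q,-l)$ and $(-2,1)$ form a basis of $\Z^2$. So each map $(y_j)\mapsto(y_{j+i}+b)$, with $i,b\in\Z$, is a power of $T$. For fixed $j$, the intervals $J_j(T^m\gamma)$ therefore list the integer translates of $J_1,\dots,J_q$, once each. They are disjoint by \eqref{eq:T}.

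If the $j$-th gaps of two present cycles meet, then one contains the left endpoint of the other. These endpoints are then equal, and so are the cycles.

Finally, suppose that $J_j(\gamma)\cap J_j(\gamma')=\emptyset$ for all $j$. If $y_{j-1}<y'_{j-1}$, comparison of right endpoints shows that $J_j(\gamma)$ is to the left of $J_j(\gamma')$. By induction and periodicity the cycles are comparable. This proves that (i) and (ii) are equivalent, and \eqref{eq:T} gives the equivalence with (iii).
\end{proof}

The condition $\gamma\prec\gamma''\prec T\gamma$ says precisely that, for all $j$,
\begin{equation}\label{eq:I}
y_j''\in I_j:=(y_{j-1}+r,\ y_{j-1}+1-r).
\end{equation}
These intervals have length $2\delta$.

Define a Markov kernel on $\R$ and a measure on cycles by
\begin{gather*}
k(x,y)=\lambda(y)\exp\Big(-\int_y^{x+r}\lambda\Big)\,1\{y\le x+r\},\\
\nu(d\gamma)=\frac1q\,1\{0\le y_0<1\}\,w(\gamma)\,dy_0\cdots dy_{q-1},
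\qquad w(\gamma)=\prod_{j=1}^qk(y_{j-1},y_j).
\end{gather*}
For a fixed cycle $\gamma$, let $N_\gamma\le N$ count the present cycles that are apart from $\gamma$, up to translation. It depends only on the points outside the arcs of $\gamma$. Every cycle has $q$ translates with $0\leq y_0<1$. So Lemma~\ref{lem:geom} and the Mecke formula give, for any function $\chi$,
\begin{equation}\label{eq:palm}
E[N\chi(N)]=\int E\chi(1+N_\gamma)\,\nu(d\gamma).
\end{equation}
Let $\mu=EN$, which is the total mass of $\nu$. Then $e(\gamma):=E(N-N_\gamma)$ is the mass of the cycles not apart from $\gamma$. Put $\Delta=\int e\,d\nu$, the mass of the pairs that are not apart. By \eqref{eq:palm},
\begin{equation}\label{eq:var}
\sigma^2:=\Var N=\mu-\Delta\le\mu .
\end{equation}

\subsection{Poisson and normal approximation}

Let $x_1<\dots<x_m$ and $z_1<\dots<z_m$. Then
\begin{equation}\label{eq:det}
\det[k(x_i,z_j)]=\prod_{i=1}^m k(x_i,z_i)\prod_{i=1}^{m-1}1\{x_i+r<z_{i+1}\}.
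\end{equation}
Indeed, after removing positive row and column factors, the matrix becomes $[1\{z_j\le x_i+r\}]$. Each row is a string of ones followed by zeros, and the numbers of ones are nondecreasing. Such a matrix is singular unless row $i$ has exactly $i$ ones for every $i$.

We use \eqref{eq:det} to count nonintersecting paths, as Karlin and McGregor do \cite{KM}. The passage from real zeros to normality goes back to Harper \cite{Ha}.

\begin{lemma}\label{lem:bern}
For every cycle $\gamma$, the variable $N_\gamma$ has the law of a sum of independent Bernoulli variables.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geom} and the Mecke formula,
\begin{equation}\label{eq:binom}
E\binom{N_\gamma}{m}=\int_{\gamma\prec\gamma^1\prec\dots\prec\gamma^m\prec T\gamma}w(\gamma^1)\cdots w(\gamma^m).
\end{equation}
This is the integral of a bounded continuous function over a bounded polytope in $\R^{mq}$. Let $1/\epsilon$ be a positive integer. Let $A_j$ be the matrix $[\epsilon k(x,z)]$, with rows $x\in I_{j-1}\cap\epsilon\Z$ and columns $z\in I_j\cap\epsilon\Z$. The product $A=A_1\cdots A_q$ is square because $I_q=I_0+l$. All its minors are nonnegative, by \eqref{eq:det} and the Cauchy--Binet formula. A matrix with this property has only real nonnegative eigenvalues \cite{An}.

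The same two formulas show that the coefficient of $\zeta^m$ in $\det(1+\zeta A)$ is a Riemann sum for \eqref{eq:binom}. It vanishes for $m>1/s$, since the arcs of the $m$ cycles are disjoint. Letting $\epsilon\to0$, we find that the polynomial $E(1+\zeta)^{N_\gamma}$ has only real zeros. A probability generating polynomial with only real zeros is a product of Bernoulli generating polynomials.
\end{proof}

\begin{prop}\label{prop:approx}
We have $\TV(N,\Po(\mu))\le\Delta$. Along any sequence of parameters for which $\sigma\to\infty$, we have $\TV(N,\mathcal N(\mu,\sigma^2))\to0$.
\end{prop}

\begin{proof}
Draw $\gamma$ from $\nu/\mu$, independently of $X$. By \eqref{eq:palm}, $N^*=1+N_\gamma$ has the size biased law of $N$. Also $E|N+1-N^*|=\Delta/\mu$, so (S1) gives the first claim.

Now let $\sigma\to\infty$. Then $\TV(N,N^*)\le E|N/\mu-1|\le\sigma/\mu\le1/\sigma$. The mean of $e(\gamma)$ is $\Delta/\mu\le1$, so $e(\gamma)\le\sigma^{1/2}$ with high probability. It therefore suffices to approximate $1+N_\gamma$ along an arbitrary sequence of nonrandom cycles satisfying this inequality.

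Let $\sigma_\gamma^2=\Var N_\gamma$. As in \eqref{eq:var}, $EN_\gamma-\sigma_\gamma^2$ is the mass of the pairs that are apart from $\gamma$ but not from each other. This is at most $\Delta$, and hence $\sigma_\gamma^2\ge\sigma^2-e(\gamma)$. By Lemma~\ref{lem:bern} and (S2), $N_\gamma$ is within $o(1)$ of $\mathcal N(\mu-e(\gamma),\sigma_\gamma^2)$.

Since $E|N-N_\gamma|=e(\gamma)=o(\sigma_\gamma)$, the variable $(N-\mu)/\sigma_\gamma$ converges in law to a standard normal. Fatou's lemma gives $\liminf\sigma/\sigma_\gamma\ge1$. Thus $\sigma_\gamma/\sigma\to1$, while the means of $N$ and $1+N_\gamma$ differ by $o(\sigma)$. The second claim follows.
\end{proof}

\section{Means and variances of orbit counts}\label{sec:moments}

\subsection{A Markov chain}

Let $E_1,E_2,\dots$ be independent standard exponential variables. The chain with kernel $k$ started at $y_0=x$ is given by
\begin{equation}\label{eq:chain}
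\int_{y_j}^{y_{j-1}+r}\lambda=E_j .
\end{equation}
Define $u_j$ and $J_j$ as for cycles, and let $S_x^Q=u_1+\dots+u_Q$. By the mean value theorem,
\begin{equation}\label{eq:S}
S^Q_x=\frac1n\sum_{j=1}^QE_j\,\eta(\xi_j),\qquad \xi_j\in J_j\subset[x+jr-S_x^Q,\ x+jr].
\end{equation}
We compare this with a sum of independent terms,
\[
\bar S^Q_x=\frac1n\sum_{j=1}^QE_j\,\eta(x_j),\qquad x_j=x+\frac{jl}{q}=x+jr-\frac{js}{q}.
\]
The superscript is omitted when $Q=q$. Let $h_x$ be the density of $\bar S_x$, and put
\[
\bar\mu=\frac1q\int_0^1h_x(s)\,dx,\qquad \bar\Delta=\frac1q\int_0^1(h_x*h_x)(2s)\,dx .
\]

\begin{lemma}\label{lem:sym}
The numbers $\bar\mu$ and $\bar\Delta$ are the same for $f$ and $g$.
\end{lemma}

\begin{proof}
Both $l$ and $2^al$ are prime to $q$. So the numbers $g(x+jl/q)$, $1\le j\le q$, are a permutation of the numbers $f(2^ax+jl/q)$. Hence $h^g_x=h^f_{2^ax}$. The map $x\mapsto2^ax$ preserves the uniform measure on $S^1$.
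\end{proof}

The chain also locates the rotation number. If $y_q\ge x+l$, then replacing $y_q$ by $x+l$ enlarges $J_q$ and produces a cycle. So $J_1,\dots,J_q$ are disjoint on the circle, and the Mecke formula gives $P(H_r(x)\ge x)=P(S_x\le s)$. Consequently
\begin{equation}\label{eq:side}
P(\rho\ge l/q)\ge P(S_0\le s),\qquad P(\rho\le l/q)\ge P(S_0>s).
\end{equation}

Write $(E_1,\dots,E_Q)=R\omega$, where $R=\sum E_j$. Then $R$ has the gamma density $p_Q(R)=R^{Q-1}e^{-R}/(Q-1)!$, and $\omega$ is independent of $R$ and uniform on the simplex. We have $\bar S_x^Q=R\alpha(\omega)$, where $\alpha(\omega)=n^{-1}\sum\omega_j\eta(x_j)\asymp1/n$. Write $S^Q_x=\Psi_\omega(R)$.

\begin{lemma}\label{lem:radial}
Let $s>0$, $Q\le2q$ and $0<t\le1$. The equation $\Psi_\omega(R)=t$ has a unique solution $R_\omega(t)$, and
\[
R_\omega(t)=\frac{t}{\alpha(\omega)}e^{O(s+t)},\qquad
\Psi'_\omega(R_\omega(t))=\alpha(\omega)e^{O(s+t)} .
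\]
The density of $S_x^Q$ at $t$ is
\begin{equation}\label{eq:dens}
k^Q(x,x+Qr-t)=E\left[\frac{p_Q(R_\omega(t))}{\Psi_\omega'(R_\omega(t))}\right]\le\frac{Cn}{\sqrt Q},
\end{equation}
where $k^Q$ is the $Q$-step kernel.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:chain} in $R$ gives $\lambda(y_j)\dot y_j=\lambda(y_{j-1}+r)\dot y_{j-1}-\omega_j$. Therefore
\[
\Psi_\omega'(R)=-\dot y_Q=\sum_{j=1}^Q\frac{\omega_j}{\lambda(y_j)}\prod_{i=j+1}^Q\frac{\lambda(y_i+u_i)}{\lambda(y_i)}>0 .
\]
Also $\Psi_\omega(R)\asymp R/n$, so $\Psi_\omega$ is a bijection of $[0,\infty)$. Suppose that $\sum u_i=t$. As $\log f$ is Lipschitz, each product is $e^{O(t)}$. Every point of $J_j$ is within $t+2s$ of $x_j$. Together with \eqref{eq:S}, this gives both estimates. A change of variables for fixed $\omega$ gives \eqref{eq:dens} for almost all $t$, and both sides are continuous in $t$. The upper bound follows from $p_Q\le C/\sqrt Q$.
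\end{proof}

\subsection{The two moments}

In this subsection we assume that
\begin{equation}\label{eq:H}
M\to\infty,\qquad \delta\asymp1/q,\qquad |s|=O(1/q+q/n).
\end{equation}
The points $x_1,\dots,x_q$ are equally spaced on $S^1$. So $n\bar S_x$ has mean $q\bar\eta+O(1)$ and variance of order $q$. By \eqref{eq:S}, $n|S_x-\bar S_x|\le CR(|s|+R/n)$, which has $L^2$ norm $O(1+q^2/n)=O(\sqrt q)$. Hence, uniformly in $x$,
\begin{equation}\label{eq:L2}
E(nS_x-q\bar\eta)^2+E(n\bar S_x-q\bar\eta)^2\le Cq .
\end{equation}
By (S3) we also have
\begin{equation}\label{eq:tail}
\bar\mu\le CMe^{-c|z|},\qquad\text{where } z=(ns-q\bar\eta)/\sqrt q .
\end{equation}

\begin{prop}\label{prop:moments}
If $s>0$ and \eqref{eq:H} holds, then
\[
\mu=\bar\mu\,(1+O(M^{-3/4}))+O(M^{-1}),\qquad
\Delta=\bar\Delta\,(1+O(M^{-3/4}))+O(M^{-1}).
\]
\end{prop}

\begin{proof}
We have $\mu=\frac1q\int_0^1k^q(x,x+l)\,dx$. Put $\tau=\frac1q\int_0^1k^{2q}(x,x+2l)\,dx$. We first prove the estimates with $\tau$ in place of $\Delta$.

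Let $(Q,t)$ be $(q,s)$ or $(2q,2s)$. The density of $\bar S_x^Q$ at $t$ is $E[p_Q(\bar R)/\alpha(\omega)]$, where $\bar R=t/\alpha(\omega)$. By Lemma~\ref{lem:radial}, $\bar R$ and $R_\omega(t)$ are both of order $ns$, and their ratio is $e^{O(s)}$.

Suppose that one of them, say $R_1$, is within $M^{1/8}\sqrt Q$ of $Q$, and write the other as $R_1e^\epsilon$. Then $R_1\le2M^{1/8}Q$, so $s$ and $\epsilon$ are $O(M^{-7/8}Q^{-1/2})$. It follows that
\[
\log\frac{p_Q(R_1e^\epsilon)}{p_Q(R_1)}=(Q-1-R_1)\epsilon+O(R_1\epsilon^2)=O(M^{-3/4}).
\]
If neither is that close to $Q$, both values of $p_Q$ are $O(Q^{-1/2}M^{-2})$ by (S3). So by \eqref{eq:dens}, the densities of $S_x^Q$ and $\bar S_x^Q$ at $t$ agree up to a factor $1+O(M^{-3/4})$ and an additive error $O(nq^{-1/2}M^{-2})=O(q/M)$. Integrating over $x$ gives the estimates for $\mu$ and $\tau$.

It remains to show that $0\le\tau-\Delta\le C/M$. Let $K(x,x')=k^q(x,x'+l)$, so that
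\[
\tau=\frac1q\int_0^1\!\!\int_\R K(x,x')K(x',x)\,dx'\,dx .
\]
The pairs of cycles with $y_0=x$ and $y_0'=x'$ have total weight $K(x,x)K(x',x')$. By \eqref{eq:det} with $m=2$ and the Cauchy--Binet formula for kernels, the comparable pairs have weight $K(x,x)K(x',x')-K(x,x')K(x',x)$. The integrand above is thus the weight of the incomparable pairs. Since $T$ preserves weight and Lebesgue measure,
\[
\tau=\iint\#\{m\in\Z\mid \gamma\text{ and }T^m\gamma'\text{ are incomparable}\}\,\nu(d\gamma)\,\nu(d\gamma').
\]
By Lemma~\ref{lem:geom}, $\Delta$ is the mass of the pairs for which this count is positive. By \eqref{eq:T}, at most one translate of $\gamma'$ starts at distance less than $\delta$ from $y_0$. Therefore
\[
0\le\tau-\Delta\le\frac1q\int_0^1\!\!\int_{|x'-x|\ge\delta}K(x,x')K(x',x)\,dx'\,dx .
\]
The two factors are the densities of $S_x$ and $S_{x'}$ at $s+(x-x')$ and $s-(x-x')$. If the product is nonzero, both arguments lie in $[0,1]$, where \eqref{eq:dens} applies. At least one argument is at distance $\delta$ or more from $q\bar\eta/n$. By symmetry in $x,x'$, periodicity and \eqref{eq:L2},
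\[
\tau-\Delta\le CM\sup_xP(|S_x-q\bar\eta/n|\ge\delta)\le\frac{CMq}{(n\delta)^2}\le\frac CM . \qedhere
\]
\end{proof}

The next lemma keeps the variance comparable to the mean.

\begin{lemma}\label{lem:conv}
Let $s>0$ and $\pi_x=P(\bar S_x\le s)$. There is $c>0$, depending only on $f$, such that
\[
(h_x*h_x)(2s)\le h_x(s)\min\big\{1-c,\ 2\sqrt{\pi_x(1-\pi_x)}\big\}.
\]
\end{lemma}

\begin{proof}
Put $p(u)=\sqrt{h_x(s+u)h_x(s-u)}$. Log-concavity gives $p\le p(0)=h_x(s)$. The Cauchy--Schwarz inequality on $u>0$ gives $\int p\le2\sqrt{\pi_x(1-\pi_x)}$. Since $(h_x*h_x)(2s)=\int p^2$, the second bound follows.

Suppose that $\int p^2/p(0)\to1$ along a sequence of parameters. Then $\pi_x\to\frac12$. Standardize the densities, which does not change the ratio. Along a subsequence, either $q\to\infty$, or $q$ is constant and the numbers $\eta(x_j)$ converge. So the densities converge to a density $h$, which is normal or is that of a shifted finite sum of exponentials. The convergence is locally uniform off the boundary of the support, and is dominated by (S3). The standardized point $s$ converges to the median of $h$.

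In the limit we get $\int p^2=p(0)$, with $p\le p(0)$ and $\int p\le1$. This forces $\int p=1$, so that $h$ is symmetric about its median, and it forces $p$ to be constant where it is positive. Then $h$ is uniform, a contradiction.
\end{proof}

\section{Homotopy types of samples}\label{sec:types}

\subsection{Scales away from the diameter}

\begin{prop}\label{prop:far}
Let $n\to\infty$ and $n^{2/3}\delta\to\infty$. For Poisson samples from $f$ and from $g$, the total variation distance between the laws of the homotopy type of $\VR(X;r)$ tends to zero.
\end{prop}

\begin{proof}
Put $\delta'=\delta+\bar\eta/n$, so that $\delta'\sim\delta$. The quantity $s-q\bar\eta/n=\frac12-q\delta'$ decreases by $2\delta'$ when $l$ increases by one. Choose $l\ge0$ for which its absolute value is at most $\delta'$. This choice is the same for $f$ and $g$. Condition \eqref{eq:H} holds for $l$, for $l+1$, and for $l-1$ if $l\geq 1$.

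For these neighboring indices we have $z\le-cM$ and $z\ge cM$, respectively. By \eqref{eq:tail} and Proposition~\ref{prop:moments}, $N_{l\pm1}=0$ with high probability. Combining this with \eqref{eq:side} and \eqref{eq:L2}, we get with high probability
\begin{equation}\label{eq:between}
\frac{l-1}{2l-1}<\rho<\frac{l+1}{2l+3},
\end{equation}
where the first inequality is replaced by $\rho\ge0$ if $l=0$.

It suffices to prove convergence along a subsequence of any given subsequence. If $s\le0$, then $\rho<l/q$ almost surely, and both complexes are homotopy equivalent to $S^{2l-1}$ with high probability. So assume that $s>0$, and that $\bar\mu$ tends to infinity or is bounded.

\emph{Case 1: $\bar\mu\to\infty$.} Since $\bar\mu\le CM$, Proposition~\ref{prop:moments} gives $\mu=\bar\mu+o(\sqrt{\bar\mu})$. Lemma~\ref{lem:conv} gives $\bar\mu-\bar\Delta\ge c\bar\mu$, so $\sigma^2\sim\bar\mu-\bar\Delta$. By Proposition~\ref{prop:approx},
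\[
\TV\big(N_l,\mathcal N(\bar\mu,\bar\mu-\bar\Delta)\big)\to0 .
\]
The approximating law is the same for $f$ and $g$, by Lemma~\ref{lem:sym}. With high probability $N_l\ge1$, and then $N_l$ determines the homotopy type.

\emph{Case 2: $\bar\mu$ is bounded.} We claim that along a subsequence $P(S_x\le s)$ and $P(\bar S_x\le s)$ converge, uniformly in $x$, to one limit $\pi\in\{0,1\}$ that is common to $f$ and $g$.

If $z\to\pm\infty$, this follows from \eqref{eq:L2}. If $z$ is bounded and $q\to\infty$, the local limit theorem gives $\bar\mu\asymp M$, which is excluded. If $z$ is bounded and $q$ is constant, then $ns$ is bounded and $h_x(s)\asymp n(ns)^{q-1}$. Boundedness of $\bar\mu$ then forces $ns\to0$, and the claim holds with $\pi=0$.

By Lemma~\ref{lem:conv} and Proposition~\ref{prop:moments}, $\Delta\to0$ and $\mu-\bar\mu\to0$. So Proposition~\ref{prop:approx} gives $\TV(N_l,\Po(\bar\mu))\to0$ for both densities. If $N_l\ge1$, it determines the homotopy type. If $N_l=0$, then by \eqref{eq:side} and \eqref{eq:between}, outside an event of probability $o(1)$, the type is $S^{2l+1}$ when $\pi=1$ and $S^{2l-1}$ when $\pi=0$.
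\end{proof}

\subsection{Scales near the diameter}

Let $y_j=F^j(0)$ for $j\geq0$. Define $u_j$, $J_j$ and $I_j$ by the formulas used for cycles.

\begin{lemma}\label{lem:surv}
If $X$ is nonempty and $\VR(X;r)$ is not contractible, then there are points $w_j\in I_j$, $j\ge2$, with $F(w_j)=w_{j+1}$.
\end{lemma}

\begin{proof}
List the lifts of the periodic points in increasing order as $(p_i)_{i\in\Z}$. There are integers $A,B$ with $p_{i+A}=p_i+1$ and $F(p_i)=p_{i+B}$. We have $\rho=B/A<\frac12$. If $A-2B=1$, there is just one orbit, and the complex is contractible by Proposition~\ref{prop:AA}. So $A-2B\ge2$.

Choose $i$ such that $y_j=p_{i+jB}$ for large $j$. By monotonicity, $p_{i-1+jB}<y_j<p_{i+1+jB}$ for all $j\geq0$. Put $w_j=p_{i+1+jB}$, and let $j\geq2$. Since $w_j\in X$ and $w_j>F(y_{j-1})$, we have $w_j>y_{j-1}+r$. Also
\[
F(w_j)\le p_{i-1+(j-1)B}+1<y_{j-1}+1 .
\]
Since $y_{j-1}+1\in X$, this gives $w_j+r<y_{j-1}+1$.
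\end{proof}

\begin{prop}\label{prop:near}
Let $X$ be a Poisson sample or a sample of fixed size $n$. If $n^{2/3}\delta\to0$, then $\VR(X;r)$ is contractible with high probability. If $n^{2/3}\delta$ is bounded, the probability that it is contractible has positive lower limit.
\end{prop}

\begin{proof}
Start with a Poisson sample. Let $m\to\infty$ be integers with $m=O(n^{2/3})$ and $m\delta\le\frac1{16}$. Let $\mathcal E$ be the event $u_1+\dots+u_m\le\frac1{16}$. Put $I'_j=(y_{j-1}+r,\,y_{j-2}+1)\supset I_j$ for $j\geq2$. For $j\geq3$ this is the interval between $J_j$ and $J_{j-2}+1$.

On $\mathcal E$, the intervals $J_j$ and $I_j'$ with $j\le m$ lie in $[\frac j2-\frac18,\frac j2]$. So they project to pairwise disjoint arcs in $U=[-\frac18,0]\cup[\frac38,\frac12]$. By the Mecke formula, $P(\mathcal E)=P(S_0^m\le\frac1{16})\to1$. Moreover, given $y_1,\dots,y_m$ in $\mathcal E$, the sets $X\cap I'_j$ are independent Poisson processes. Condition on these $y_j$, and extend the sets $X\cap I_j'$ to independent Poisson processes $\Pi_j$ on $\R$ with intensity $\lambda$.

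Call $(w_2,\dots,w_m)$ a \emph{survivor} if $w_j\in I_j$ for all $j$ and $w_j=F(w_{j-1})$ for $j\geq3$. Let $Y_2^-<Y_2^+$ be the endpoints of $I_2$, and put
\[
Y_j^\pm=\max\{y\in\Pi_j\mid y\le Y^\pm_{j-1}+r\},\qquad 3\le j\le m .
\]
A survivor obeys the same recursion, because $[w_j,w_{j-1}+r]\subset I'_j$. Hence $Y_m^-\le w_m\le Y_m^+$. There is thus no survivor on either of the disjoint events
\begin{equation}\label{eq:exit}
\{Y_m^-\ge\sup I_m\},\qquad\{Y_m^+\le\inf I_m\}.
\end{equation}

Each of $Y^\pm$ is a chain with kernel $k$. Put $x=Y_2^-$. By \eqref{eq:S}, with high probability
\[
Y_m^\pm=x+(m-2)r-\Sigma^\pm+O(\delta+m^2/n^2),
\]
where each $\Sigma^\pm$ has the law of $n^{-1}\sum_{j=1}^{m-2}E_j\eta(x+jr)$. This sum has standard deviation of order $\sqrt m/n$ and is asymptotically normal, uniformly in $x$ and $r$. The interval $I_m$ has length $2\delta$. Among intervals of a given length, the centered one has the largest normal probability. So the probabilities of the events \eqref{eq:exit} add up to at least
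\[
P(|Z|>C\theta)-o(1),\qquad \theta=\frac{n\delta}{\sqrt m}+\frac{m^{3/2}}n,
\]
where $Z$ is standard normal.

If $n^{2/3}\delta\to0$, take $m=\lfloor\epsilon_nn^{2/3}\rfloor$ with $\epsilon_n=n^{2/3}\delta+n^{-1/3}$; then $\theta\to0$. If $n^{2/3}\delta\le C_0$, take $m=\lfloor n^{2/3}/(16C_0)\rfloor$; then $\theta$ is bounded. Lemma~\ref{lem:surv} now proves both claims for Poisson samples.

The event that $\mathcal E$ holds and there is no survivor depends only on $X\cap U$. Let $p=\int_Uf\in(0,1)$. In the two sampling models, the number of points in $U$ is Poisson with mean $np$ and binomial with parameters $n,p$. By Stirling's formula, the ratio of these mass functions is bounded above and below on each range $np+O(\sqrt n)$. Given the number of points, $X\cap U$ has the same law in both models. So the two laws of $X\cap U$ are mutually contiguous, and both claims pass to samples of fixed size.
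\end{proof}

\subsection{The intermediate window}

\begin{prop}\label{prop:window}
Suppose that $f(x+\frac12)\not\equiv f(x)$. There are scales with $\delta\asymp n^{-2/3}$ at which, for Poisson samples from $f$ and $g$, the total variation distance between the laws of the homotopy type has positive lower limit.
\end{prop}

\begin{proof}
Put $\psi(x)=\frac12(\eta(x)+\eta(x+\frac12))$ and $b_f=\int_0^1(\psi-\bar\eta)^2$, and define $b_g$ in the same way. Since $g$ has period $\frac12$ and $f$ does not, $b_g=\int_0^1(\eta-\bar\eta)^2>b_f$.

Fix a large constant $M_0$. Choose odd $q\sim(n/M_0)^{2/3}$, and choose $r$ so that $ns=q\bar\eta+\sqrt{qv}$. Then $s\to0$ and $\delta\asymp n^{-2/3}$. Fix $x$. By \eqref{eq:S} and Kolmogorov's maximal inequality, uniformly in $j\le q$,
\[
\xi_j-x_j=\frac{js}q-\sum_{i\le j}u_i+O(u_j)=\frac1n\sum_{i\le j}(\bar\eta-\eta(x_i))+o_P(q/n).
\]
Now $q^2/n\sim\sqrt q/M_0$ and $q^3/n^2=O(1)$. So Taylor's formula in \eqref{eq:S}, and Chebyshev's inequality for the first order term, give
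\[
nS_x=\sum_{j=1}^qE_j\eta(x_j)+\frac1n\sum_{1\leq i\le j\leq q}\eta'(x_j)(\bar\eta-\eta(x_i))+o_P(\sqrt q).
\]
We have $x_j=x+\frac j2-\frac j{2q}$. Pairing consecutive indices, we see that the double sum divided by $q^2$ converges to
\begin{multline*}
\int_0^1\!\!\int_u^1\psi'(x-\tfrac{u'}2)\big(\bar\eta-\psi(x-\tfrac u2)\big)\,du'\,du\\
=2\int_0^1\big(\psi(x-\tfrac u2)-\psi(x)\big)\big(\bar\eta-\psi(x-\tfrac u2)\big)\,du=-2b_f .
\end{multline*}
Here we used that $\psi$ has period $\frac12$ and mean $\bar\eta$. Thus $(nS_x-q\bar\eta)/\sqrt q$ converges in law to a normal variable with mean $-2b_f/M_0$ and variance $v$.

The densities converge as well. Indeed, let $t,t'=s+O(\sqrt q/n)$. By Lemma~\ref{lem:radial} and the bounds $p_q\le C/\sqrt q$ and $|p_q'|\le C/q$, the values of the density of $S_x$ at $t$ and $t'$ differ by at most $Cn^2|t-t'|/q+o(n/\sqrt q)$. So the rescaled densities are asymptotically equicontinuous. By dominated convergence in $x$,
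\[
\mu\longrightarrow\frac{M_0}{\sqrt v}\,\varphi\Big(1+\frac{2b_f}{M_0\sqrt v}\Big),
\]
and the same holds for $g$. As $M_0\to\infty$, the difference of the two limits tends to $2\varphi(1)(b_g-b_f)/v>0$.

The Betti number in degree $2l$ is $\max(N_l-1,0)$, with mean $\mu-1+P(N_l=0)$. By \eqref{eq:var}, $P(N_l=0)\le1/\mu=O(1/M_0)$ and $EN_l^2\le\mu+\mu^2$. So for large fixed $M_0$, the two expected Betti numbers stay a positive distance apart while their second moments stay bounded. By the Cauchy--Schwarz inequality, their laws stay a positive distance apart in total variation.
\end{proof}

\subsection{Samples of fixed size}

Let $P^f_m$ be the law of the homotopy type at scale $r$ of a sample $X_m$ of size $m$ from $f$. To pass from Poisson samples to these laws we delete points outside the image of $F$, a reduction studied in \cite{AAM}.

\begin{lemma}\label{lem:add}
Let $0<\epsilon\le1$. If $\epsilon/n\le r<\frac12$ and $n/2\le m\le2n$, then $\TV(P^f_m,P^f_{m+1})\le C_\epsilon n^{-1/2}$.
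\end{lemma}

\begin{proof}
Call $y\in X$ \emph{removable} if $y\notin F(X)$. Equivalently, $[y,y^+)$ contains no point of $X+r$, where $y^+$ is the successor of $y$. Deleting a removable point changes neither the periodic orbits nor the homotopy type.

Let $V(X)$ be the number of removable points. Let $A(X)$ be the probability that a new point $y$ drawn from $f$ is removable in $X\cup\{y\}$. If $\chi$ is a function of the homotopy type, exchangeability gives
\[
E[\chi(X_{m+1})V(X_{m+1})]=(m+1)E[\chi(X_m)A(X_m)].
\]
Writing $V=V(X_{m+1})$ and $A=A(X_m)$, we get $EV=(m+1)EA$ and
\[
\TV(P_m^f,P^f_{m+1})\le\frac{\sqrt{\Var V}}{EV}+\frac{\sqrt{\Var A}}{EA}.
\]

Put $u=\epsilon/(2n)$. The point $y$ is removable if $(y,y+u]$ contains a sample point and $[y-r,y-r+u]$ contains none. These arcs are disjoint and do not contain $y$, so $EA\ge c_\epsilon$.

Adding a point $x$ to $X$ changes $V(X)$ by a bounded amount. It changes $A(X)$ by at most the $f$-measure of the spacings of $X$ containing $x$ and $x+r$. For a sample of size of order $n$, this measure has second moment $O(n^{-2})$. The Efron--Stein inequality gives $\Var V\le Cn$ and $\Var A\le C/n$.
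\end{proof}

\begin{lemma}\label{lem:small}
If $nr\to0$, then $d_n(r)\to0$.
\end{lemma}

\begin{proof}
For $nr<1$, the complex is homotopy equivalent to a set of $n-W$ points, where $W$ is the number of spacings of length at most $r$. We have
\[
EW=n\int_0^1f(x)\big(1-(1-rf(x))^{n-1}\big)\,dx+O(n^2r^2),
\]
and the integral is the same for $f$ and $g$. So it suffices to prove that $\TV(W,\Po(EW))\to0$.

The size biased law of $W$ is its law given that the second sample point is the successor of the first, at distance at most $r$. Draw these two positions $x,y$ from their conditional law, independently of the sample. Move the first two points to $x$ and $y$, and redraw outside $(x,y)$ any other point lying in that arc. This produces $W^*$.

We have $W^*=W+1$ unless one of the first two points had a neighbor within distance $r$, or a point lay within $2r$ of $x$. This event has probability $O(nr)$. The expected number of redrawn points is $O(nr)$, and each insertion or deletion changes $W$ by at most two. Hence $E|W+1-W^*|=O(nr)$, and (S1) applies.
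\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $n^{2/3}\delta\to0$, use Proposition~\ref{prop:near}. Suppose that $n^{2/3}\delta\to\infty$. By Lemma~\ref{lem:small} and passage to subsequences, we may assume that $nr_n\ge\epsilon>0$.

Let $\mathcal A_n$ be arbitrary sets of homotopy types. At scale $r_n$, put
\[
D_n\Big(\frac{m-n}{\sqrt n}\Big)=P^f_m(\mathcal A_n)-P_m^g(\mathcal A_n),
\]
and interpolate linearly. These functions are bounded by one. By Lemma~\ref{lem:add} and the Arzel\`a--Ascoli theorem, any subsequence has a further subsequence that converges locally uniformly to a bounded continuous function $D$ on $\R$.

Apply Proposition~\ref{prop:far} with mean sample size $n+t\sqrt n$ and scale $r_n$. The central limit theorem for the sample size gives $(D*\varphi)(t)=0$ for every real $t$. Convolution with $\varphi$ is injective on bounded continuous functions, so $D=0$. Hence $D_n(0)\to0$, as required.

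(b) Choose a subsequence and scales along which $d_n(r_n)$ tends to the upper limit. We may assume that $n^{2/3}\delta$ tends to infinity or is bounded. In the first case the limit is zero. In the second case both laws give the contractible type a probability bounded away from zero, by Proposition~\ref{prop:near}.

(c) The distance for Poisson samples at scale $r$ is at most the average of $d_m(r)$ over the Poisson sample size $m$. So $\sup_rd_m(r)\to0$ would contradict Proposition~\ref{prop:window}.
\end{proof}

\section{Barcodes of von Mises and Watson samples}\label{sec:bars}

\subsection{Limits of persistent Betti numbers}

Fix $q$ and positive rates $\Lambda=(\lambda_j)_{j\in\Z/q}$. Let $\Pi_j$, $j\in\Z/q$, be independent Poisson processes on $\R$ with these rates. Let $G_t$ be the result of applying the maps
\begin{equation}\label{eq:local}
x\mapsto\max\{y\in\Pi_j\mid y\le x+t\}
\end{equation}
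in the order $j=1,\dots,q$. For $t\le t'$ and a fixed point $x$ of $G_t$, put $x^*=\lim_iG_{t'}^i(x)$. The limit is reached in finitely many steps, since no step can cross to the right of an interval of length $2t'$ that is free of all points.

Let $b(\Lambda;t,t')$ be the intensity of those fixed points $x$ of $G_t$ for which $(x,x^*]$ contains no fixed point of $G_t$. In particular, $b(\Lambda;t,t)$ is the intensity of all fixed points. By the Mecke formula,
\begin{equation}\label{eq:diag}
b(\Lambda;t,t)=\int_{\substack{u_j\ge0\\ u_1+\dots+u_q=qt}}\ \prod_{j=1}^q\lambda_je^{-\lambda_ju_j}\,du_1\cdots du_{q-1}.
\end{equation}

\begin{lemma}\label{lem:lln}
Let $\Lambda^f(x)=(f(x+jl/q))_{j\in\Z/q}$. For samples of size $n$ from $f$,
\[
\frac{\beta_{2l}(t,t')}n\longrightarrow B^f_{2l}(t,t'):=\frac1q\int_0^1b(\Lambda^f(x);t,t')\,dx\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We use the local convergence method of Penrose and Yukich \cite{PY}. Let $r=l/q+t/n$ and $r'=l/q+t'/n$. Call a sample point $x$ \emph{last} if it is fixed by $H_r$ and $(x,\lim_iH^i_{r'}(x)]$ contains no fixed point of $H_r$.

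Condition on a sample point being at $x$. On bounded windows, the sets $n(X-x-jl/q)$ converge jointly in total variation to the $\Pi_j$ with rates $\Lambda^f(x)$, with a point added to $\Pi_0$ at the origin. In these coordinates $F_r$ becomes \eqref{eq:local}. In the limit, the property of being last is almost surely decided in a bounded window. So the probability that $x$ is last tends to $b(\Lambda^f(x);t,t')/f(x)$.

For two sample points whose difference is not in $\frac1q\Z$, the limiting configurations are independent. Hence the fraction of last points has variance tending to zero, and it converges in probability to $qB^f_{2l}(t,t')$.

Applying this with two equal scales, and using \eqref{eq:diag}, we see that $\rho=l/q$ at both $r$ and $r'$ with high probability. Then each fiber of $x\mapsto x^*$ contains exactly one last point. By Proposition~\ref{prop:AA}(ii), the number of last points on $S^1$ is $q\beta_{2l}(t,t')+O(q)$.
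\end{proof}

\subsection{Degree four}

The function \eqref{eq:diag} is symmetric in the rates. For $t<t'$ their cyclic order matters.

\begin{lemma}\label{lem:five}
Let $q=5$ and $0<t'\le1$, and let $\Lambda$ range over a compact subset of $(0,\infty)^5$. There is a function $A$ such that
\begin{multline*}
\lim_{t\to0}\frac{b(\Lambda;t,t)-b(\Lambda;t,t')}{((5t)^4/24)^2}\\
=\Big(\prod_j\lambda_j\Big)^2\Big(A\big(t',\textstyle\sum_j\lambda_j\big)+\dfrac{t'^3}3\sum_j\lambda_j\lambda_{j+1}+O(t'^4)\Big).
\end{multline*}
For fixed $t'$, the ratio is bounded uniformly in $\Lambda$ and $t\leq t'$.
\end{lemma}

\begin{proof}
For a fixed point $x$ of $G_t$, let $Z$ be the number of fixed points of $G_t$ in $(x,x^*]$. The numerator is the intensity of fixed points with $Z\ge1$, and
\[
Z-Z(Z-1)\le1\{Z\ge1\}\le Z .
\]
A fixed point $x$ determines a cycle with one point in each $\Pi_j$. Its points and gaps lie within $5t$ of $x$. By \eqref{eq:diag}, the cycles based at a given point have total weight
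\[
b_t:=b(\Lambda;t,t)=(1+O(t))\frac{(5t)^4}{24}\prod_j\lambda_j .
\]
To \emph{plant} a cycle is to empty its gaps and insert its points. By the Mecke formula, the intensity of fixed points weighted by $Z$ is $b_t^2\int_0^\infty P_t(L)\,dL$. Here we draw cycles based at $0$ and $L$ independently from the normalized weights, and $P_t(L)$ is the probability that their corresponding gaps are disjoint and that $L\le0^*$ after planting.

If at most three cycles are planted, $[0,L]$ contains at least $cL-C$ disjoint intervals of length $2t'$ that avoid them. If one of these intervals is empty, then $0^*<L$. So $L\le0^*$ has probability at most $Ce^{-cL}$, with constants depending on $t'$. This dominates $P_t(L)$, and shows that the intensity weighted by $Z(Z-1)$ is $O(b_t^3)$. It also gives the uniform bound.

We now find the limit of $P_t(L)$. A \emph{chain} is a finite sequence $w_i,w_{i+1},\dots,w_m$, starting at any index $i$, such that $w_i=0$ and
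\[
w_j\in\Pi_j\cap(0,w_{j-1}+t'],\qquad i<j\leq m.
\]
Chains use the processes before planting. Let $\Theta\geq0$ be the largest value on any chain. For fixed $L>0$, we claim that almost surely, for all small $t$, we have $L\le0^*$ exactly when $L<\Theta+t'$.

The trajectory of $0$ at scale $t'$ dominates each sequence from $0$ that visits the processes in order and increases by at most $t'$ per step. If $L<\Theta+t'$, such a sequence can follow the first planted cycle until the required index, then a chain ending at $\Theta$, and then the second planted cycle. So $L\le0^*$. Conversely, suppose that the trajectory reaches $L$. Consider its first value at least $L-5t$, and its last earlier value at most $5t$. The values in between form a chain ending at or beyond $L-t'$, up to errors of $5t$ at the two ends. Almost surely there are no ties in these finitely many inequalities, and the claim follows.

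Thus $\int_0^\infty P_t(L)\,dL\to t'+E\Theta$. Let $\Theta_1$ be the largest point of $\{0\}\cup\bigcup_j\Pi_j$ in $[0,t']$. Then $\Theta\ge\Theta_1$, and $A:=t'+E\Theta_1$ depends only on $t'$ and $\sum\lambda_j$.

The inequality $\Theta>\Theta_1$ requires points $y\in\Pi_j\cap(0,t']$ and $y'\in\Pi_{j+1}\cap(t',y+t']$ for some $j$. If they are the only points in $(0,3t']$, then $\Theta-\Theta_1=y'-y$. There are three or more points in $(0,3t']$ with probability $O(t'^3)$. On that event $\Theta$ has conditional mean $O(t')$, since chains cannot pass the first empty interval $(it',(i+1)t']$ with $i\ge3$. Therefore
\[
E(\Theta-\Theta_1)=\sum_j\lambda_j\lambda_{j+1}\int_0^{t'}\!\!\int_{t'}^{y+t'}(y'-y)\,dy'\,dy+O(t'^4).
\]
The double integral equals $t'^3/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pers}]
The limits exist by Lemma~\ref{lem:lln}. As in Lemma~\ref{lem:sym}, $\Lambda^g(x)$ is a permutation of $\Lambda^f(2^ax)$. So (a) follows from \eqref{eq:diag}. Under the hypotheses of (b) we have $\Lambda^g(x)=\Lambda^f(\pm2^ax)$, which proves (b). Taking $a=1$ and $q=1,3$ gives the equalities in (c).

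Now take the pair \eqref{eq:pair} and $q=5$. After the substitution $x\mapsto 2x$ for $g$, the two rate vectors are $(f(x+2j/5))_j$ and $(f(x+4j/5))_j$. They have the same sum. Both have product $I_0(\kappa)^{-5}$, because five equally spaced cosines add up to zero. Furthermore,
\[
\int_0^1f(x)f(x+u)\,dx=\frac{I_0(2\kappa\cos\pi u)}{I_0(\kappa)^2}.
\]
By part (a), Lemma~\ref{lem:five} and dominated convergence,
\[
\lim_{t\to0}\frac{B_4^f(t,t')-B^g_4(t,t')}{((5t)^4/24)^2}
=\frac{I_0(2\kappa\cos\frac\pi5)-I_0(2\kappa\cos\frac{2\pi}5)}{3I_0(\kappa)^{12}}\,t'^3+O(t'^4).
\]
The function $I_0$ is strictly increasing on $[0,\infty)$. So the right side is positive for small $t'$, and we then choose $t$ small.
\end{proof}

\section{Lower bounds for estimating Betti barcodes}\label{sec:est}

Let $\beta_0^{\mathrm M}(f)$ be the Betti--$0$ barcode of the sublevel sets of $f$. Let $\mathcal D$ be the barcode metric used in \cite{BK}. It is the least cost of a partial matching, where a matched pair costs the length of its symmetric difference and an unmatched interval costs its length.

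\begin{cor}\label{cor:risk}
Let $f$ be the von Mises density with $\kappa>0$, and let $g(x)=f(2^ax)$ with $a\geq 1$. Let $\hat\beta$ be any estimator that depends on a sample of size $n$ only through the homotopy type of $\VR(X;r_n)$, where $r_n\in(0,\frac12)$ is nonrandom. Then
\[
\max_{p\in\{f,g\}}E_p\,\mathcal D\big(\hat\beta,\beta^{\mathrm M}_0(p)\big)\ge(2^a-1)\frac{\sinh\kappa}{I_0(\kappa)}\,\big(1-d_n(r_n)\big).
\]
For large $n$ the last factor is bounded below by a positive constant depending only on $\kappa$ and $a$. It tends to one if $n^{2/3}(\frac12-r_n)$ tends to $0$ or to $\infty$.
\end{cor}

\begin{proof}
The barcode of $f$ is one infinite interval starting at $\min f$. The barcode of $g$ has in addition $2^a-1$ copies of $[\min f,\max f)$. Their distance is $D=2(2^a-1)\sinh\kappa/I_0(\kappa)$. For every value of $\hat\beta$, the two losses add up to at least $D$. Integrate this inequality against the minimum of the two laws of the homotopy type, which has mass $1-d_n(r_n)$. This gives the bound, and Theorem~\ref{thm:main} gives the remaining claims.
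\end{proof}

Finally, given $L$, choose $a\geq1$ with $2^a\equiv1$ modulo every odd number up to $2L+1$. By Theorem~\ref{thm:pers}(b), the von Mises density and its version with $2^a$ modes then have the same limits $B_{2l}$ for all $l\le L$. So among positive smooth densities on the circle, these limits in a bounded range of degrees never suffice to determine the Morse barcode.

\end{document}
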